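\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\def\Real{{\mathbb R}}
\def\1{{\mathbf 1}}
\def\sign{\operatorname{sign}}
\def\diag{\operatorname{diag}}
\def\defin{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Longest Lasso Regularization Path Is Unique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lasso path with $p$ variables has at most $(3^p+1)/2$ linear segments, and Mairal and Yu built problems that reach this bound. We ask which other problems do. We prove that all of them follow the same sequence of sign patterns, up to reordering and flipping the variables. They are characterized by $p(p-1)/2$ explicit inequalities, and can thus be recognized in polynomial time. Part of this rigidity persists below the maximum: a path with more than $7/8$ of the possible number of dense segments meets them in the worst-case order. We also deduce that standardizing the columns divides the worst-case complexity by a factor between $8/5$ and $3$. This gain disappears under any positive tolerance on the column norms.
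\end{abstract}

\section{Introduction}
The solution of the Lasso \citep{tibshirani} is a piecewise linear function of the regularization parameter, and homotopy methods compute it one segment at a time \citep{osborne,efron}. \citet{mairal} determined the largest possible number of segments. A sign pattern cannot be repeated along the path, and two opposite nonzero patterns cannot both appear, which leaves room for $(3^p+1)/2$ segments. A recursive construction attains this number. It belongs to a line of exponential examples for the simplex algorithm \citep{klee}, complementary pivoting \citep{murty}, and support vector machines \citep{gartner}.

Later work has studied when long paths occur. They disappear under Gaussian perturbations of the design \citep{li}. \citet{sharma} gave a version of the Mairal--Yu example of polynomial bit size, and used it to show that tuning the Lasso is NP-hard. The work closest to ours is that of \citet{dragovic}, who proved that the bound cannot be attained when the columns have unit norm. The ratio of their upper bound to $(3^p+1)/2$, however, tends to one as $p$ grows.

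In this paper, we study the case of equality: \emph{is the example of Mairal and Yu the only way to reach the worst case?} To our knowledge, this question has not been considered. The proof of the upper bound does not suggest a positive answer, since doubly exponentially many sequences of maximal length obey its two rules.

Our first contribution is a complete classification. Up to reordering and flipping the variables, exactly one of these sequences comes from a Lasso problem. We describe the problems that produce it by one inequality per pair of variables, involving only the inverse Gram matrix and the least-squares coefficients. We also find that a path with $2^{p-1}$ \emph{dense} segments, on which no coefficient vanishes, automatically has $(3^p+1)/2$ segments in total.

Our second contribution concerns shorter paths. The classification for $p=3$ yields a new rule that holds in every dimension: any \emph{three} dense sign patterns of a path agree in some coordinate. From it we derive a stability theorem, and we show that the worst case for unit-norm columns lies between $1/3$ and $5/8$ of the general one. This replaces the vanishing relative gain of \citet{dragovic} by a constant factor, and shows that no more than a constant factor can be gained.

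Section~\ref{sec:back} sets up a convenient form of the path, and Section~\ref{sec:worst} contains the classification. Section~\ref{sec:near} treats nearly worst-case paths, and Section~\ref{sec:std} standardized designs.

\section{Background on the Lasso Path}\label{sec:back}
For $y$ in $\Real^n$, $X=[x^1,\ldots,x^p]$ in $\Real^{n\times p}$ and $\lambda>0$, let $w(\lambda)$ solve
\begin{equation}\label{eq:lasso}
\min_{w\in\Real^p}\ \frac12\|y-Xw\|_2^2+\lambda\|w\|_1 .
\end{equation}
Like \citet{mairal}, we assume that for each $\lambda$ the columns with $|x^{j\top}(y-Xw(\lambda))|=\lambda$ are linearly independent, so that the path is unique. We count one segment for each sign pattern that $w(\lambda)$ takes on an interval of positive length, the zero pattern included. A pattern, or its segment, is \emph{dense} if the pattern lies in $\{-1,1\}^p$.

A dense segment forces $X$ to have full column rank. We assume full column rank from now on, except in Theorem~\ref{thm:std}. Define
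\[
G\defin X^\top X,\qquad H\defin G^{-1},\qquad \beta\defin HX^\top y,
\]
so that $\beta$ is the least-squares estimate. The optimality conditions of~(\ref{eq:lasso}) read $G(\beta-w)=\lambda\eta$ with $\eta\in\partial\|w\|_1$. In terms of the \emph{time} $t=1/\lambda$ and of $u=tw$, they are the case $q=0$ of
\begin{equation}\label{eq:sys}
u+H\eta+q=t\beta,\qquad \eta\in[-1,1]^p,\qquad \eta_j=\sign(u_j)\ \text{ if } u_j\neq0 .
\end{equation}
Our induction needs both an offset $q$ and negative times. We call \emph{system} any triple $(H,\beta,q)$ with $H$ symmetric positive definite and $\beta,q$ in $\Real^p$, and we let $t$ range over $\Real$. Every system with $q=0$ comes from a Lasso problem, namely $X=H^{-1/2}$ and $y=X\beta$. The next two lemmas collect elementary facts.

\begin{lemma}[{\bfseries The Path of a System}]\label{lem:basic}
For each $t$, Eq.~(\ref{eq:sys}) has a unique solution $(u(t),\eta(t))$, which is continuous in $t$. The times at which $\sign(u(t))$ equals a given pattern form an interval. A dense pattern $\sigma$ occurs at time $t$ if and only if $\sign(t\beta-H\sigma-q)=\sigma$.
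\end{lemma}
\begin{proof}
Eq.~(\ref{eq:sys}) says that $u$ is the proximal point of $t\beta-q$ for the $\ell_1$-norm in the metric $H^{-1}$. This gives existence, uniqueness and continuity. A convex combination of two solutions with the same pattern is a solution at the corresponding intermediate time. Finally, a dense pattern $\sigma$ forces $\eta=\sigma$.
\end{proof}

We say that a pattern is \emph{visited} if its interval has positive length. By continuity, a dense pattern is visited as soon as it occurs.

\begin{lemma}[{\bfseries Systems without Offset}]\label{lem:odd}
Let $q=0$.
\begin{itemize}
\item[(a)] If the Lasso path has $k$ segments, $d$ of them dense, then the system visits $2k-1$ patterns, $2d$ of them dense.
\item[(b)] A dense pattern $\sigma$ that occurs at a positive time satisfies $\beta^\top\sigma>0$.
\item[(c)] If some $\beta_j$ is zero, at most half of the dense patterns are visited.
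\end{itemize}
\end{lemma}
\begin{proof}
The solution is odd in $t$, and $u=0$ near $t=0$. The interval of a nonzero pattern thus lies on one side of the origin, and (a) follows. For (b), multiply Eq.~(\ref{eq:sys}) by $\sigma$ to get $t\beta^\top\sigma=\|u\|_1+\sigma^\top H\sigma$. If $\beta_j=0$, a visited dense pattern has $\sigma_j(H\sigma)_j<0$. The values of this quantity at two patterns that differ only in coordinate $j$ add up to $2H_{jj}>0$, which proves (c).
\end{proof}

Part (a) is the upper bound of \citet{mairal}. It shows that a Lasso path is longest possible exactly when its system visits all $3^p$ patterns.

\section{Worst-Case Paths}\label{sec:worst}
Consider a system in which all entries of $\beta$ are positive, and define
\[
A_{ij}\defin\frac{H_{ij}}{\beta_i},\qquad B_{ij}\defin A_{ij}-A_{jj},\qquad F_i(\eta)\defin(A\eta)_i+\frac{q_i}{\beta_i}.
\]
The first part of Eq.~(\ref{eq:sys}) becomes
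\begin{equation}\label{eq:F}
u_i=\beta_i\,\big(t-F_i(\eta)\big),\qquad i=1,\ldots,p.
\end{equation}
In the affine function $F_i-F_j$, the coefficient of $\eta_j$ is $B_{ij}$ and that of $\eta_i$ is $-B_{ji}$.

\begin{definition}[{\bfseries Separated System}]
A system with $\beta>0$ is \emph{separated} if $F_i(\eta)<F_j(\eta)$ for all $i\neq j$ and all $\eta$ in $[-1,1]^p$ such that $\eta_i=1$ and $\eta_j=-1$.
\end{definition}

Our first step turns the $2^p$ requirements on dense patterns into one requirement per pair of variables.

\begin{proposition}[{\bfseries Pairwise Criterion}]\label{prop:pair}
A system with $\beta>0$ visits all dense patterns if and only if it is separated. This holds if and only if, for all $i\neq j$,
\begin{equation}\label{eq:pair}
B_{ij}+B_{ji}>\sum_{k\neq i,j}|A_{ik}-A_{jk}|+\Big|\frac{q_i}{\beta_i}-\frac{q_j}{\beta_j}\Big| .
\end{equation}
In that case, the entries of $\beta$ are distinct, and $\beta_i<\beta_j$ implies $B_{ji}<0<B_{ij}$.
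\end{proposition}
\begin{proof}
By Lemma~\ref{lem:basic}, a dense pattern $\sigma$ occurs if and only if some $t$ lies above all $F_i(\sigma)$ with $\sigma_i=1$ and below all $F_j(\sigma)$ with $\sigma_j=-1$. All dense patterns therefore occur if and only if the inequalities defining separation hold at the vertices of the cube. Being affine, they then hold on the corresponding faces. Maximizing $F_i-F_j$ over the face $\{\eta_i=1,\eta_j=-1\}$ gives Eq.~(\ref{eq:pair}).

Let $v=e_i/\beta_i-e_j/\beta_j$, where $e_i$ is the $i$-th canonical vector. Expanding $v^\top Hv$ gives
\[
\beta_iB_{ij}+\beta_jB_{ji}=-\beta_i\beta_j\,v^\top Hv<0 .
\]
Subtracting $\beta_i(B_{ij}+B_{ji})>0$, we obtain $(\beta_j-\beta_i)B_{ji}<0$. Hence $\beta_i\neq\beta_j$, and if $\beta_i<\beta_j$, then $B_{ij}>-B_{ji}>0$.
\end{proof}

A separated system thus comes with an order on its variables, and we now show that this order dictates all of its sign patterns. Let $\Gamma_p$ be the ternary reflected Gray code, defined by $\Gamma_1=(-1,0,1)$ and
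\begin{equation}\label{eq:gray}
\Gamma_p=\Big(\ [\Gamma_{p-1},-1],\quad[\overleftarrow{\Gamma}_{p-1},0],\quad[\Gamma_{p-1},1]\ \Big).
\end{equation}
Here the arrow reverses a list, and $[\Gamma,s]$ appends the coordinate $s$ to each pattern of $\Gamma$. The list $\Gamma_p$ contains every pattern once. It starts at $-\1$, ends at $\1$, and has $0$ in the middle.

\begin{proposition}[{\bfseries Three Phases}]\label{prop:gray}
A separated system with $\beta_1<\cdots<\beta_p$ visits all $3^p$ patterns, in the order $\Gamma_p$.
\end{proposition}

Two remarks may help in reading the proof.
\begin{itemize}
\item In each block of Eq.~(\ref{eq:gray}), the first $p-1$ variables solve a smaller system. For the outer blocks it is obtained by freezing $\eta_p$, and for the middle block by eliminating $\eta_p$.
\item The hypothesis concerns dense patterns only, and the middle block contains none. The main point is that elimination preserves both separation and the order of the variables.
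\end{itemize}

\begin{proof}
For $p=1$, the function $u(t)$ is a soft-thresholding of $t\beta-q$ and the claim is clear. Let $p\geq2$, assume the result for $p-1$ variables, and write $\eta=(\xi,\eta_p)$.

\medskip\noindent{\bfseries Position of the last variable.}
For $j<p$, the function $F_j-F_p$ increases with $\eta_j$, since $-B_{pj}>0$. By separation, it is negative when $(\eta_j,\eta_p)=(1,-1)$ and positive when $(\eta_j,\eta_p)=(-1,1)$. Therefore
\begin{equation}\label{eq:last}
F_j(\xi,-1)<F_p(\xi,-1)\quad\text{and}\quad F_j(\xi,1)>F_p(\xi,1)\qquad\text{for all }\xi\in[-1,1]^{p-1}.
\end{equation}

\medskip\noindent{\bfseries The first and last phases.}
Freeze $\eta_p=-1$ in the first $p-1$ equations of~(\ref{eq:sys}). The resulting system has the functions $F_j(\cdot,-1)$ and the coefficients $\beta_1<\cdots<\beta_{p-1}$. It is separated, so it follows $\Gamma_{p-1}$. Let $\xi^-(t)$ be the $\eta$-part of its solution. By Eq.~(\ref{eq:F}) and uniqueness, the full system has $\eta_p(t)=-1$ if and only if
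\begin{equation}\label{eq:valid}
t\leq F_p(\xi^-(t),-1).
\end{equation}
When this holds, the two solutions agree in their first $p-1$ coordinates, and strict inequality means $u_p(t)<0$.

Let $t_-\defin F_p(\1,-1)$ and $t_0\defin\max_{j<p}F_j(\1,-1)$. We have $t_0<t_-$ by Eq.~(\ref{eq:last}), and the frozen system has the pattern $\1$ exactly when $t>t_0$. For such $t$, Eq.~(\ref{eq:valid}) reads $t\leq t_-$. For $t\leq t_0$, the frozen system has some $u_j\leq 0$, so that
\[
t\leq F_j(\xi^-(t),-1)<F_p(\xi^-(t),-1).
\]
Thus $\eta_p(t)=-1$ exactly when $t\leq t_-$, and on $(-\infty,t_-)$ the full system follows $[\Gamma_{p-1},-1]$. Symmetrically, $\eta_p(t)=1$ exactly when $t\geq t_+\defin F_p(-\1,1)$, and on $(t_+,\infty)$ the system follows $[\Gamma_{p-1},1]$.

It follows that $t_-<t_+$ and that $u_p=0$ on $[t_-,t_+]$. Moreover, $u_1,\ldots,u_{p-1}$ are all positive at $t_-$ and all negative at $t_+$.

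\medskip\noindent{\bfseries The system of the middle phase.}
On $[t_-,t_+]$ we have $F_p(\eta)=t$. Using this equation to eliminate $\eta_p$, we find that the first $p-1$ variables solve, \emph{at time $-t$}, the system
\[
H'_{ij}=H_{ij}-\frac{H_{ip}H_{pj}}{H_{pp}},\qquad
\beta'_i=\frac{H_{ip}\beta_p}{H_{pp}}-\beta_i=\frac{\beta_iB_{ip}}{A_{pp}},\qquad
q'_i=q_i-\frac{H_{ip}q_p}{H_{pp}} .
\]
The Schur complement $H'$ is positive definite, and $\beta'>0$. We use primes for all quantities attached to this system.

For $\xi$ in $[-1,1]^{p-1}$, the function $\rho\mapsto(F_i-F_p)(\xi,\rho)$ has slope $B_{ip}>0$. By Eq.~(\ref{eq:last}), its root $\rho_i(\xi)$ lies in $(-1,1)$. The elimination gives the identity $\beta_i(t-F_i(\xi,\rho))=\beta'_i(-t-F'_i(\xi))$ whenever $t=F_p(\xi,\rho)$. Taking $\rho=\rho_i(\xi)$ yields $F_i'(\xi)=-F_p(\xi,\rho_i(\xi))$, and hence
\begin{equation}\label{eq:roots}
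F'_i-F'_j=A_{pp}\,(\rho_j-\rho_i).
\end{equation}
Suppose that $\xi_i=1$ and $\xi_j=-1$. The point $(\xi,\rho_i(\xi))$ is in the cube, so separation gives $F_j>F_i=F_p$ there. This means that $\rho_j(\xi)<\rho_i(\xi)$. Since $A_{pp}>0$, the new system is separated.

\medskip\noindent{\bfseries The order of the middle phase.}
Let $i<j<p$. The coefficient of $\xi_j$ is $B_{pj}/B_{jp}$ in $\rho_j$, and $(B_{pj}-B_{ij})/B_{ip}$ in $\rho_i$. By Eq.~(\ref{eq:roots}),
\[
B'_{ij}=A_{pp}\,\frac{B_{ij}B_{jp}+B_{pj}(B_{ip}-B_{jp})}{B_{ip}B_{jp}} .
\]
Proposition~\ref{prop:pair} gives $B_{jp}>|B_{pj}|$ and $B_{ij}>B_{ij}+B_{ji}>|A_{ip}-A_{jp}|=|B_{ip}-B_{jp}|$. Thus $B'_{ij}>0$, and the same proposition applied to the new system gives $\beta'_i<\beta'_j$.

By induction, the new system follows $\Gamma_{p-1}$. Its pattern is $-\1$ near time $-t_+$ and $\1$ near time $-t_-$. On $(t_-,t_+)$ the full system therefore follows the whole of $[\overleftarrow{\Gamma}_{p-1},0]$.
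\end{proof}

Let $M_p$ be the second half of $\Gamma_p$, from $0$ to $\1$. For example,
\[
M_2=\big((0,0),\,(-1,0),\,(-1,1),\,(0,1),\,(1,1)\big).
\]
Since $\overleftarrow{\Gamma}_{p}=-\Gamma_p$, we have $M_p=([-M_{p-1},0],[\Gamma_{p-1},1])$. After multiplying coordinate $j$ by $(-1)^{p-j}$, this is the recursion in Proposition~2 of \citet{mairal}. We have reached our main result.

\begin{theorem}[{\bfseries Classification of the Worst Case}]\label{thm:main}
For a Lasso problem whose design has full column rank, the following are equivalent.
\begin{itemize}
\item[(i)] The path has $(3^p+1)/2$ segments.
\item[(ii)] The path has $2^{p-1}$ dense segments.
\item[(iii)] No entry of $\beta$ is zero, and the numbers $A_{ij}=\sign(\beta_j)H_{ij}/\beta_i$ satisfy
\begin{equation}\label{eq:main}
A_{ij}+A_{ji}-A_{ii}-A_{jj}>\sum_{k\neq i,j}|A_{ik}-A_{jk}|\qquad\text{for all } i<j.
\end{equation}
\item[(iv)] The columns can be flipped and reordered so that $0<\beta_1<\cdots<\beta_p$, and the sequence of sign patterns, from large to small $\lambda$, is then $M_p$.
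\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:odd}(a) shows that (i) implies (ii). Under (ii), the system visits all dense patterns, and $\beta$ has no zero entry by Lemma~\ref{lem:odd}(c). Flipping the columns with $\beta_j<0$ produces the matrix $A$ of the statement, and Eq.~(\ref{eq:main}) is Eq.~(\ref{eq:pair}) with $q=0$. Thus (ii) implies (iii). Propositions~\ref{prop:pair} and~\ref{prop:gray}, together with $u(0)=0$, show that (iii) implies (iv). Finally, $M_p$ has $(3^p+1)/2$ terms.
\end{proof}

To see how much the theorem excludes, replace $\Gamma_{p-1}$ in the last block of $M_p$ by any Hamiltonian path from $-\1$ to $\1$ in the grid $\{-1,0,1\}^{p-1}$. In the resulting list, variables still enter or leave one at a time, no pattern is repeated, and no two are opposite. The number $h_m$ of such Hamiltonian paths in dimension $m$ satisfies $h_2\geq2$, and $h_m\geq h_{m-1}^3$ by stacking three layers. For $p\geq 3$ there are thus at least $2^{3^{p-3}}$ candidates.

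\begin{corollary}[{\bfseries Recognition}]
Exactly $2^p\,p!$ sequences of $(3^p+1)/2$ patterns come from Lasso problems. Whether $(y,X)$ is a worst-case problem can be decided with $O(np^2+p^3)$ arithmetic operations. Whether a design $X$ admits \emph{some} worst-case response can be decided by a linear program of polynomial size.
\end{corollary}
\begin{proof}
Different signed permutations of $M_p$ are different lists: the order of first entries determines the permutation, and the last pattern determines the signs. The second claim follows from (iii).

For the third, let $s=\sign(\beta)$ in a worst-case problem. If $|\beta_i|<|\beta_j|$, then $A_{ij}>A_{jj}>0$, and so $s_is_jH_{ij}>0$ for all $i,j$. If $H$ admits no such $s$, there is no worst-case response. Otherwise $s$ is determined up to a global sign, and $A_{ik}=|H_{ik}|\gamma_i$ with $\gamma_i=1/|\beta_i|$. Eq.~(\ref{eq:main}) then defines an open convex cone of vectors $\gamma>0$, each of which is realized by $y=X\beta$. By homogeneity, strict inequalities can be replaced by margins of one. One auxiliary variable per absolute value makes the problem linear.
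\end{proof}

\subsection{A Worked Example}
The problems of \citet{mairal} have $y=\1$ and $X=U\diag(\alpha)$, where $\alpha>0$ and $U$ is upper triangular with $1$ on the diagonal and $2$ above it. They gave a recursive sufficient condition on $\alpha$ for the worst case. Theorem~\ref{thm:main} gives the exact one.

We have $(U^{-1})_{jk}=2(-1)^{k-j}$ for $j<k$, and so $\beta_j=(-1)^{p-j}/\alpha_j$. It follows that $A_{ij}=K_{ij}/\alpha_j$, where $K_{jj}=1+4(p-j)$ and $K_{ij}=2+4(p-\max(i,j))$ for $i\neq j$. For $i<j$, Eq.~(\ref{eq:main}) becomes
\[
\frac1{\alpha_j}>4\sum_{k<j}\frac{j-\max(i,k)}{\alpha_k}-\frac1{\alpha_i}.
\]
The right side is largest for $i=1$. The path therefore has $(3^p+1)/2$ segments if and only if
\[
\frac1{\alpha_j}+\frac1{\alpha_1}>4\sum_{k<j}\frac{j-k}{\alpha_k}\qquad\text{for } j=2,\ldots,p.
\]

\section{Nearly Worst-Case Paths}\label{sec:near}
Theorem~\ref{thm:main} also constrains paths that are far from the maximum, because merging variables can turn a few of their patterns into a small worst-case path. The rule against opposite patterns says that two dense patterns always agree somewhere. Merging shows that the same is true of three.

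\begin{proposition}[{\bfseries Three Patterns Agree}]\label{prop:three}
For any dense patterns $\sigma^1,\sigma^2,\sigma^3$ of a Lasso path, there is a coordinate $j$ with $\sigma^1_j=\sigma^2_j=\sigma^3_j$.
\end{proposition}
\begin{proof}
Suppose not. Then in each coordinate exactly one of the three patterns differs from the other two. For $\{i,j,k\}=\{1,2,3\}$, let $c^i=(\sigma^j+\sigma^k)/2$. The supports of $c^1,c^2,c^3$ partition $\{1,\ldots,p\}$, and $\beta^\top c^i>0$ by Lemma~\ref{lem:odd}(b). The matrix $C=[c^1,c^2,c^3]$ thus has rank three, and $\sigma^i=C\tau^i$ with $\tau^i=\1-2e_i$.

Let $\sigma^i$ occur at time $t_i>0$. Since $u(t_i)$ has sign $C\tau^i$, the vector
\[
C^\top u(t_i)=t_i\,C^\top\beta-(C^\top HC)\,\tau^i
\]
has sign $\tau^i$. By Lemma~\ref{lem:basic}, the three-variable system $(C^\top HC,C^\top\beta,0)$ visits $\tau^1,\tau^2,\tau^3$ at positive times. It also visits $\1$ for large $t$, since $C^\top\beta>0$. Its Lasso path has four dense segments, so by Theorem~\ref{thm:main} it follows $M_3$ up to a permutation. But the last variable is never negative in $M_3$, whereas each variable is negative in one of the $\tau^i$.
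\end{proof}

We combine this with a counting lemma. It is a version for sign vectors of the theorem of \citet{brace} on three-wise intersecting families, and we give a short proof for completeness.

\begin{lemma}[{\bfseries Counting Sign Vectors}]\label{lem:count}
Let $V\subseteq\{-1,1\}^p$. Suppose that any three members agree in some coordinate, and that any two agree in at least two coordinates, repetitions being allowed. Then $|V|\leq\frac58\,2^{p-1}$.
\end{lemma}
\begin{proof}
For $p=1,2,3$, the second condition gives $|V|\leq0,1,2$ respectively. Let $p\geq4$.

Suppose that, for some $i\neq j$, no two members agree exactly on $\{i,j\}$. Split $V$ according to the value of $\sigma_i\sigma_j$, and delete coordinate $j$. Two members of the same part agree on both or neither of $i$ and $j$. Each part therefore satisfies the hypotheses in dimension $p-1$, and we conclude by induction.

Otherwise, for every $i\neq j$, some two members agree exactly on $\{i,j\}$. No third member can differ from them in both coordinates, so one of the four sign combinations on $\{i,j\}$ is missing from $V$. A family that shatters no pair of coordinates has at most $p+1$ members \citep{sauer}, and $p+1\leq\frac58\,2^{p-1}$ for $p\geq4$.
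\end{proof}

\begin{corollary}[{\bfseries A Variable of Constant Sign}]\label{cor:const}
If a Lasso path has more than $\frac58\,2^{p-1}$ dense segments, then some variable has the same sign on all of them.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:three} and Lemma~\ref{lem:count}, two dense patterns agree in exactly one coordinate. By Proposition~\ref{prop:three}, every dense pattern agrees with them there.
\end{proof}

Applying this corollary to every subset of the variables recovers the worst-case order exactly.

\begin{theorem}[{\bfseries Stability}]\label{thm:stab}
Suppose that a Lasso path has more than $\frac78\,2^{p-1}$ dense segments. Then the columns can be flipped and reordered so that $0<\beta_1<\cdots<\beta_p$, and the dense patterns, from large to small $\lambda$, then form a subsequence of $M_p$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:odd}(c) we may assume $\beta>0$. Fix a nonempty set $S$ of variables, and call $(H_{SS},\beta_S,0)$ the $S$-system. Suppose that two dense patterns $\sigma,\sigma'$ differ exactly on $S$ and occur at real times $t,t'$. Then
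\[
\tfrac12\big(u(t)-u(t')\big)_S=\tfrac12(t-t')\,\beta_S-H_{SS}\,\sigma_S
\]
has sign $\sigma_S$. Hence $\sigma_S$ occurs in the $S$-system at time $(t-t')/2$.

The full system misses less than $1/8$ of the dense patterns. For more than $3/4$ of all $\sigma$, both $\sigma$ and its flip on $S$ are therefore visited. By Lemma~\ref{lem:odd}(a), the $S$-system has more than $\frac34\,2^{|S|-1}$ dense patterns at positive times. By Corollary~\ref{cor:const}, some $j\in S$ has the same sign in all of them. This sign is $1$, because $\1$ is one of the patterns.

We claim that $\beta_j>\beta_i$ for every other $i$ in $S$. Suppose instead that $\beta_i\geq\beta_j$. Among the vectors $\tau\in\{-1,1\}^S$ with $\tau_j=1$ and $\tau_i=-1$, the values $\beta_S^\top\tau$ are symmetric about $\beta_j-\beta_i\leq0$, so at most half are positive. Lemma~\ref{lem:odd}(b) then allows at most $\frac34\,2^{|S|-1}$ dense patterns at positive times, a contradiction.

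Taking $|S|=2$ shows that the entries of $\beta$ are distinct, and we sort them. We have proved that, of two visited dense patterns, the later one has a $1$ in the last coordinate where they differ. This is their order in $\Gamma_p$. Comparing $\sigma$ with $-\sigma$ shows that $\sigma_p=1$ at positive times, so these patterns lie in $M_p$.
\end{proof}

\section{Standardized Designs}\label{sec:std}
We now turn to the usual practical setting, in which all columns have unit norm. The following lemma is due to \citet{dragovic}. We include a proof in our notation.

\begin{lemma}[{\bfseries Two Patterns Agree Twice}]\label{lem:two}
If $p\geq2$ and the columns have unit norm, then any two dense patterns of the path agree in at least two coordinates.
\end{lemma}
\begin{proof}
Let $\sigma,\sigma'$ be the patterns of $w(\lambda),w(\lambda')$. They agree somewhere by Lemma~\ref{lem:odd}(b). Suppose that they agree only in coordinate $j$, and let $g=\sigma_jGe_j$. Then $g_j=\sigma_j$, $|g_k|<1$ for $k\neq j$, and $Hg=\sigma_je_j$. The vector $d=\lambda(\sigma-g)-\lambda'(\sigma'-g)$ has $d_j=0$ and $\sign(d_k)=\sigma_k$ for $k\neq j$. Using $d^\top Hg=0$ and $w(\lambda)=\beta-\lambda H\sigma$, we get
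\[
d^\top Hd=d^\top H(\lambda\sigma-\lambda'\sigma')=-d^\top\big(w(\lambda)-w(\lambda')\big)<0,
\]
which is impossible.
\end{proof}

Together with Section~\ref{sec:near}, this will give our upper bound. For the lower bound, we use one variable to absorb the normalization. The others then see a penalty on their positive parts only, and we build a long path for that penalty.

\begin{proposition}[{\bfseries Long Standardized Paths}]\label{prop:lower}
For every $p\geq2$, some Lasso problem with unit-norm columns has at least $(3^{p-1}+3)/2$ segments, at least $2^{p-2}$ of them dense.
\end{proposition}
\begin{proof}
{\bfseries A one-sided problem.}
For $X$ with $m$ independent columns, consider
\begin{equation}\label{eq:one}
\min_{w\in\Real^m}\ \frac12\|y-Xw\|_2^2+\lambda\sum_{j}\max(w_j,0).
\end{equation}
A vector $w$ is optimal when each $c_j=x^{j\top}(y-Xw)$ equals $\lambda$ if $w_j>0$, equals $0$ if $w_j<0$, and lies in $[0,\lambda]$ if $w_j=0$. Call $\lambda$ \emph{regular} if $0<c_j<\lambda$ whenever $w_j=0$. At a regular $\lambda$, these conditions consist of a nonsingular linear system and of strict inequalities. The pattern therefore survives small changes of $\lambda$, of the data, and of the two thresholds $0$ and $\lambda$.

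By induction on $m$, we construct an instance with $X^\top y>0$, a set $\Sigma_m$ of nonzero patterns, and an affine function $\ell$ with $\ell(0)>0$, having the following property: \emph{each $\sigma\in\Sigma_m$ is the pattern at a regular value $\lambda_\sigma$ at which $\lambda\mapsto\ell(w(\lambda))$ has a simple zero.} For $m=0$, take $\Sigma_0=\emptyset$ and $\ell=1$.

\medskip\noindent{\bfseries Adding a variable.}
Introduce a scalar $v$, and add to the objective of Eq.~(\ref{eq:one}) the term
\[
\gamma^2\Big(\tfrac12\big(\ell(w)-v\big)^2+\kappa\lambda\max(v,0)\Big),\qquad\gamma,\kappa>0 .
\]
In the variables $(w,\gamma^2\kappa v)$, this is an instance of Eq.~(\ref{eq:one}) with one more observation and independent columns. The old entries of $X^\top y$ change by $O(\gamma^2)$, and the new entry is $\ell(0)/\kappa>0$. Fix $\lambda_0>0$ smaller than every $\lambda_\sigma$, and define
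\[
\ell'(w,v)=\ell(w)-2v-\kappa\lambda_0 .
\]
For small $\kappa$ we have $\ell'(0,0)>0$.

Divide the optimality condition for $v$ by $\gamma^2$, and first set $\gamma=0$. Then $w$ follows the old path. With $z=\ell(w(\lambda))$, we have
\[
(v,\ \ell')=\begin{cases}
(z,\ -z-\kappa\lambda_0)&\text{if } z<0,\\
(0,\ z-\kappa\lambda_0)&\text{if } 0<z<\kappa\lambda,\\
(z-\kappa\lambda,\ 2\kappa\lambda-z-\kappa\lambda_0)&\text{if } z>\kappa\lambda .
\end{cases}
\]
Near $\lambda_\sigma$, we have $\lambda>\lambda_0$, and $z$ is affine in $\lambda$ with a simple zero. For small $\kappa$, the function $\ell'$ thus has a simple zero near $\lambda_\sigma$ in each of the three cases. It has one more at $\lambda=(\ell(0)+\kappa\lambda_0)/(2\kappa)$. For small $\kappa$ this value exceeds $\|X^\top y\|_\infty$, so that $w=0$ and $v>0$ there.

Fix such a $\kappa$. For each of these finitely many patterns, the optimality equations are block triangular and nonsingular at $\gamma=0$, and all inequalities are strict. Their solution is affine in $\lambda$ with coefficients continuous in $\gamma$. The patterns and the simple zeros therefore persist for small $\gamma>0$, and we may take
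\[
\Sigma_{m+1}=\big(\Sigma_m\times\{-1,0,1\}\big)\cup\{(0,\ldots,0,1)\}.
\]
For $m\geq1$, the set $\Sigma_m$ has $(3^m-1)/2$ members, and $2^{m-1}$ of them are dense.

\medskip\noindent{\bfseries Back to the Lasso.}
Take $m=p-1$ and a small $\delta>0$, and let $r_j=(1-\delta^2\|x^j\|_2^2)^{1/2}$. Consider the Lasso with unit-norm columns $(\delta x^j,-r_j)$ for $j<p$ and $(0,1)$ for $j=p$, with response $(\delta y,Y)$ and parameter $\delta^2\lambda/2$.

The optimality condition for $w_p>0$ says that the last residual equals $\delta^2\lambda/2$, that is, $w_p=Y+\sum_{j<p}r_jw_j-\delta^2\lambda/2$. The remaining conditions are then those of Eq.~(\ref{eq:one}), with the thresholds $0$ and $\lambda$ replaced by $\lambda(r_j-1)/2$ and $\lambda(r_j+1)/2$. For small $\delta$, each $\sigma\in\Sigma_m\cup\{0\}$ still satisfies them on an interval of values of $\lambda$. For large $Y$, we indeed have $w_p>0$ on a subinterval of each. The path thus contains all the patterns $(\sigma,1)$, as well as the zero pattern.
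\end{proof}

\begin{theorem}[{\bfseries Worst Case under Standardization}]\label{thm:std}
For $p\geq2$, let $N_p$ and $D_p$ be the largest numbers of segments and of dense segments of a Lasso path with $p$ unit-norm columns. Then
\[
\frac{3^{p-1}+3}{2}\leq N_p\leq\frac58\cdot\frac{3^p+1}{2}
\qquad\text{and}\qquad
\frac12\,2^{p-1}\leq D_p\leq\frac58\,2^{p-1}.
\]
\end{theorem}
\begin{proof}
The lower bounds are Proposition~\ref{prop:lower}. The upper bound on $D_p$ follows from Proposition~\ref{prop:three} and Lemmas~\ref{lem:count} and~\ref{lem:two}.

A pattern with support $J$ is a dense pattern of the problem $(y,X_J)$, whose design has full column rank. Each support of size $m\geq2$ thus carries at most $D_m$ patterns. If $w(\lambda)$ has support $\{j\}$, then for $i\neq j$,
\[
|x^{i\top}y|\leq\lambda+|x^{i\top}x^j|\,|w_j|<\lambda+|w_j|=|x^{j\top}y|,
\]
since our standing assumption excludes $x^i=\pm x^j$. There is therefore at most one pattern with support of size one, as \citet{dragovic} observed. Summing,
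\[
N_p\leq2+\frac5{16}\sum_{m=2}^p\binom pm2^m=2+\frac5{16}\,(3^p-1-2p).
\]
This is at most $\frac5{16}3^p$ when $p\geq3$, and it gives $N_2\leq3$.
\end{proof}

For comparison, \citet{dragovic} proved that $D_p\leq2^{p-1}-\binom{p-1}{\lfloor(p-1)/2\rfloor}$, which is a fraction $1-\Theta(p^{-1/2})$ of $2^{p-1}$. Our lower bounds match their exact values $D_3=2$ and $N_3=6$.

It is tempting to attribute the gain in Theorem~\ref{thm:std} to the removal of very different scales among the columns. The classification shows that this explanation is wrong.

\begin{proposition}[{\bfseries Approximate Standardization}]\label{prop:approx}
For every $p\geq2$ and $\delta>0$, some Lasso problem with all column norms in $[1,1+\delta]$ has $(3^p+1)/2$ segments.
\end{proposition}
\begin{proof}
{\bfseries Squeezing the kinks together.}
Take a worst-case problem with $0<\beta_1<\cdots<\beta_p$, and let $b=X^\top y$. Variable $1$ enters first, at $\lambda=|b_1|$, and the last kink is at $\lambda=1/T$, where $T=\max_i(A\1)_i$. We show by induction on $p$ that the ratio $T|b_1|$ of these values can be arbitrarily close to one. For $p=1$ it equals one. The inductive step is a variant of that of \citet{mairal}.

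Write $H=\diag(\beta)K\diag(\beta)$, so that $A_{ik}=K_{ik}\beta_k>0$ and $b=\diag(\beta)^{-1}K^{-1}\1$. For $\varepsilon,h>0$ and $g=(1+\varepsilon)h$, define
\[
K'=\begin{bmatrix}K+g^2\1\1^\top&gh\1\\ gh\1^\top&h^2\end{bmatrix},\qquad
\beta'=\Big(\beta,\ \frac{(1+\varepsilon)T}{\varepsilon h^2}\Big).
\]
The matrix $K'$ is positive definite, and Eq.~(\ref{eq:main}) is unchanged for pairs of old variables. For the pair $(i,p+1)$, it reads
\[
(1+\varepsilon)T>(A\1)_i+g(g-h)\,\1^\top\beta,
\]
which holds for small $h$. The new problem is then a worst-case problem, with $\beta'$ increasing. The first $p$ entries of $K'^{-1}\1$ are $-\varepsilon K^{-1}\1$, so $|b'_1|=\varepsilon|b_1|$. As $h\to0$, we have $T'\to T+(1+\varepsilon)^2T/\varepsilon$. In the limit, the ratio is multiplied by $\varepsilon+(1+\varepsilon)^2$, which is close to one for small $\varepsilon$.

\medskip\noindent{\bfseries Equalizing the norms.}
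For $p\geq2$, each variable $j$ is the only active one at some $\lambda\geq1/T$, and then $|b_j|>\lambda$. All the $|b_j|$ therefore lie in $[1/T,|b_1|]$ and are nearly equal.

Now keep $b$ and replace $G$ by $G+Lbb^\top$, with $L>0$. By the Sherman--Morrison formula, $\beta$ becomes $\beta/(1+Lb^\top\beta)$ and $A$ becomes $(1+Lb^\top\beta)A-L\1\beta^\top$, where $b^\top\beta=\beta^\top G\beta>0$. Eq.~(\ref{eq:main}) is invariant under positive scaling of $A$ and under adding a constant to a column, so the problem remains a worst-case problem. Its squared column norms are $G_{jj}+Lb_j^2$. We conclude by taking $L$ large and rescaling the design.
\end{proof}

\section{Conclusion}
We have classified the Lasso problems whose path is as long as possible. They are the solutions of $p(p-1)/2$ explicit inequalities, and up to symmetry they all follow the sequence of sign patterns found by Mairal and Yu. The three-variable case of this result constrains every Lasso path. It fixes the order of the dense segments when there are enough of them, and it shows that exact standardization lowers the worst-case complexity by a constant factor. Two constants remain undetermined: we do not know whether the threshold $7/8$ in Theorem~\ref{thm:stab} is optimal, nor where between $1/3$ and $5/8$ the standardized worst case lies.

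\end{document}
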